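# Sharp Delay–Anonymity Trade-offs for Stochastic Routing on Complete Graphs, Dense Expanders and Mildly Sparse Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Anonymous Stochastic Routing model of Erturk and Xu, an agent travels to a secret, uniformly random goal. Each of her steps is replaced by a random one with probability $\varepsilon\in(0,1)$, and an adversary guesses the goal from her trajectory. We study the least prediction risk $\mathcal Q(w)$ compatible with expected delay $w$, when $\varepsilon$ and $w$ are fixed and the network and the time horizon grow. We find the limit of $\mathcal Q(w)$ on complete graphs exactly, for every $w\ge1/(1-\varepsilon)$. We prove that this limit is a lower bound on all graphs whose minimum degree diverges. On dense, asymptotically regular expanders, including $G(n,p)$ with constant $p$, we show that $1/\mathcal Q(w)=2w-1-\Theta(1/w)$ for large $w$. On $G(n,p)$ with $p\to0$ and $p=n^{-o(1)}$, we obtain $1/\mathcal Q(w)=2w-3-\Theta(1/w)$ if $\varepsilon<1/2$. For larger noise on these graphs, $2w\mathcal Q(w)$ approaches $\varepsilon^2/(1-\varepsilon)+(1-\varepsilon)^2/\varepsilon$ as $w$ grows.

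*Keywords*: anonymity, stochastic routing, biased random walk, expanders, random graphs.

## 1 Introduction

A route can reveal its recipient even when the item being carried is encrypted. A courier can protect the recipient by also visiting other places, but each visit made before the delivery adds to the delay. Tsitsiklis and Xu (2018) quantified this trade-off for an agent with perfect control of her movements. Erturk and Xu (2021) extended the question to an agent whose movements are noisy.

Informally, their model is as follows. An agent walks on an $n$-vertex graph and must visit a uniformly random goal. In each period she moves to a neighbor of her choice with probability $1-\varepsilon$, and to a random neighbor otherwise. She may continue after visiting the goal. An adversary sees the entire trajectory and names one vertex. Let $\mathcal Q(w)$ be his chance of being right against the best strategy with expected delay at most $w$.

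Write $c=\varepsilon/(1-\varepsilon)^2$. The main theorem of Erturk and Xu concerns large complete graphs. For $w>1+c/2$, and with a rounding term set to zero by convention, it gives

$$\frac1{2w-1-\frac{c}{2w-1}}-o(1)\le \mathcal Q(w)\le\frac1{2w-1-\frac{c}{2w-1}-\frac{4c^2}{(2w-1)^3}}+o(1).\tag{1}$$

For Erdős–Rényi graphs of constant density $p$ and $w>(1+c/2)/p$, they obtain

$$\frac1{2w+1}\le \mathcal Q(w)\le\frac1{2w-(1+c)/p}+o(1).\tag{2}$$

They ask whether the lower bound in (1) extends to non-complete graphs, or whether any lower bound depending on $\varepsilon$ holds there. They also ask whether multi-step attempts to reach the goal can be concealed in sparser networks. This paper replaces (1) by an exact formula and answers the first question for graphs of diverging minimum degree. It also closes the constant-order gap in (2), and answers the second question for mildly sparse random graphs.

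### 1.1 Why does the topology matter: failed attempts leave traces

On a complete graph, a failed attempt to step onto the goal says nothing about the goal. On a sparse graph, the agent must first stand next to the goal. If her attempt then fails and she arrives later, the goal is adjacent to an old vertex of her trajectory. We call such an adjacency a *chord*.

A short random walk on a sparse random graph has no chords, so the agent needs decoy chords at other vertices. The goal has a chord with probability at least about $\varepsilon$. Decoys require controlled steps, so they can be produced at rate at most $1-\varepsilon$. We show that these two constraints determine the leading term of the risk on mildly sparse random graphs.

### 1.2 Summary of Main Results

In this summary, $\varepsilon$ and $w$ are fixed while the network and the horizon grow. Asymptotics in $w$ are taken afterwards.

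**1. Exact trade-off in complete graphs, and its optimality** (Theorem 1). Let $b=1/(1-\varepsilon)$. For every $w\ge b$, the risk on complete graphs converges to

$$\max_{m\in\{1,2,\dots\}}\frac{2(m+b-w)}{m(m+2b-1)}.$$

No sequence of graphs with diverging minimum degree does better.

**2. Dense expanders** (Theorem 2). On asymptotically regular graphs whose density and spectral gap are bounded away from zero,

$$1/\mathcal Q(w)=2w-1-\Theta(1/w).$$

This class contains the graphs covered by (2). The additional delay caused by the missing edges therefore vanishes as $w$ grows.

**3. Mildly sparse random graphs** (Theorem 3). Consider $G(n,p)$ with $p\to0$ and $p=n^{-o(1)}$, where the upper bound in (2) applies to no fixed $w$. If $\varepsilon<1/2$, then $1/\mathcal Q(w)=2w-3-\Theta(1/w)$, so sparsity costs asymptotically one step of delay. If $\varepsilon\ge1/2$, then $\mathcal Q(w)\sim\kappa/(2w)$, where

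$$\kappa=\frac{\varepsilon^2}{1-\varepsilon}+\frac{(1-\varepsilon)^2}{\varepsilon}.$$

Since $\kappa>1$ for $\varepsilon>1/2$, the cost of uncertainty is then multiplicative.

## 2 Model: Anonymous Stochastic Routing

We use the model of Erturk and Xu (2021).

**Model primitives.** Let $G=(\mathcal V,\mathcal E)$ be an undirected graph with $n$ vertices, none of them isolated. Let $\mathcal N(x)$ be the neighborhood of $x$, and $|\mathcal N(x)|$ its degree. Loops are allowed. As in the original paper, the complete graph has a loop at every vertex. Let $P$ be the transition matrix of the simple random walk. We are given a start $X_0=x_0$, a horizon $K$ and a noise level $\varepsilon\in(0,1)$. The goal $D$ is uniform on $\mathcal V$.

**Agent trajectory and strategy.** At time $t$ the agent selects a neighbor of $X_t$, using $D$, her history and private randomness. With probability $1-\varepsilon$, independently of the past, this neighbor becomes $X_{t+1}$. Otherwise $X_{t+1}$ is drawn from $P(X_t,\cdot)$. She observes which case occurred. By randomizing her choice, she can realize exactly those next-step laws that dominate $\varepsilon P(X_t,\cdot)$. We call these laws *admissible*.

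Let $T$ be the first $t\in\{1,\dots,K\}$ with $X_t=D$, and put $T=K+1$ if there is none. The *delay* is $\mathbb E(T)$.

**Minimax prediction risk.** The adversary knows $G$, $x_0$ and the agent's strategy. He observes $\mathbf X=(X_1,\dots,X_K)$ and produces a possibly randomized guess $\hat D$. The *risk* of a strategy is

$$\sup_{\hat D}\mathbb P(\hat D=D)+\mathbb P(T>K).$$

We denote by $\mathcal Q(w)$ its infimum over strategies with delay at most $w$, with $\inf\emptyset=\infty$.

### 2.1 Notation

Throughout,

$$\sigma=1-\varepsilon,\qquad b=1/\sigma,\qquad c=b(b-1),\qquad \kappa=\varepsilon^2/\sigma+\sigma^2/\varepsilon .$$

We write $f\ll g$ if $f/g\to0$, and "w.h.p." for "with probability tending to one". Limits in $n$ assume that $K\to\infty$, at any rate.

The statement $1/\mathcal Q(w)=f(w)-\Theta(1/w)$ has the following meaning. There are constants $c_1,c_2>0$ such that, for each sufficiently large fixed $w$, we have $c_1/w\le f(w)-1/\mathcal Q(w)\le c_2/w$ for all large $n$ (w.h.p. for random graphs).

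## 3 Main Results

For $B\ge1$ and integers $m\ge1$, define

$$S_m(B)=\frac{m(m-1)}2+mB,\qquad \Phi_B(w)=\max_{m\ge1}\frac{m+B-w}{S_m(B)}.$$

The maximum exists and is positive, because the terms are eventually positive and tend to zero.

**Theorem 1.** *Fix any horizon $K$.*

*(a) Let $G$ be any graph with minimum degree $\delta$, and let $b_\delta=1/(\sigma+\varepsilon/\delta)$. For every $w$,*

$$\mathcal Q(w)\ge\Phi_{b_\delta}(w)\ge\Phi_b(w)-\frac{b-1}{\delta}.$$

*(b) If $G$ is complete and $w\ge b$, then*

$$\Phi_b(w)-\frac{b-1}n\le\mathcal Q(w)\le\Phi_b(w)+\frac1n+\frac wK .$$

Lemma 1 below shows that, for $w\ge B$, the number $q=\Phi_B(w)$ is at most $1/B$ and satisfies

$$\frac1q=2w-1-q\big(B(B-1)+\varphi(1-\varphi)\big),\tag{3}$$

where $\varphi$ is the fractional part of $1/q-B$. In particular $q\ge1/(2w-1)$, and $1/\Phi_B(w)=2w-1-\Theta(1/w)$ for fixed $B>1$.

Taking $B=b$ shows that part (a) contains the lower bound of (1), now for all graphs with $\delta\to\infty$. The rounding convention behind the upper bound of (1) is $\varphi=0$. It cannot be dropped: for large $w$ and $\varphi$ near $1/2$, the term $q\varphi(1-\varphi)$ exceeds the gap between the two denominators in (1).

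For the next theorem, let $G$ be connected, with minimum degree $\delta$ and average degree $\bar d$. Let $\lambda_2$ be the second largest eigenvalue of $P$. We measure density, expansion and irregularity by

$$\rho=\frac{\delta^2}{n\bar d},\qquad\gamma=\min\{1,1-\lambda_2\},\qquad\eta=\max_v\left|\frac{\bar d}{|\mathcal N(v)|}-1\right|.$$

**Theorem 2.** *Let $G$ be connected, and let $B=5b/(\rho\gamma)$.*

*(a) If $q>0$ and*

$$w\ge\frac1{2q}+\frac12+\frac{7(\eta+Bq)^2}{q},$$

*then $\mathcal Q(w)\le q+3/n+w/K$.*

*(b) Consider a sequence of graphs with $n\to\infty$, $\eta\to0$ and $B\le B_0$ for a constant $B_0$. For every fixed $w\ge4B_0+1/2$,*

$$\frac1{2w-1-\frac{c}{2w-1}}-o(1)\le\mathcal Q(w)\le\frac1{2w-1-\frac{28B_0^2}{2w-1}}+o(1).$$

To compare this with (2), suppose that all degrees are $(1+o(1))pn$ and that every two vertices have at least $(1-o(1))p^2n$ common neighbors. This holds for the family used by Erturk and Xu. By Chernoff bounds, it also holds w.h.p. in $G(n,p)$ whenever $np^2\gg\log n$. Then $\eta\to0$ and $\rho\sim p$. Moreover $P^2(x,y)\ge(1-o(1))\pi(y)$, where $\pi$ is the stationary law, so all nontrivial eigenvalues are $o(1)$ and $\gamma\to1$. Hence part (b) applies for constant $p$. It also applies to graphs with disjoint neighborhoods, such as dense regular bipartite expanders.

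**Theorem 3.** *Let $G$ be drawn from $G(n,p)$, where $p\to0$ and $p=n^{-o(1)}$.*

*(a) Suppose $\varepsilon<1/2$. There is $B>1$, depending only on $\varepsilon$, such that for every fixed $w>B+1$, w.h.p.*

$$\Phi_b(w-1)-o(1)\le\mathcal Q(w)\le\Phi_B(w-1)+o(1).$$

*In particular, $1/\mathcal Q(w)=2w-3-\Theta(1/w)$.*

*(b) Suppose $\varepsilon\ge1/2$. For every $\xi>0$ there is $w_0$, depending only on $\varepsilon$ and $\xi$, such that for every fixed $w\ge w_0$, w.h.p.*

$$|2w\mathcal Q(w)-\kappa|\le\xi .$$

The lower bound in (b) needs only that neighborhoods overlap little. Define

$$\mu=\max_{x\ne y}\frac{|\mathcal N(x)\cap(\mathcal N(y)\cup\{y\})|}{|\mathcal N(x)|}.$$

**Proposition 1.** *Let $\varepsilon\ge1/2$ and $\xi>0$. There are $w_0,\mu_0>0$ such that, on every loopless graph and for every horizon, $2w\mathcal Q(w)\ge\kappa-\xi$ whenever $w\ge w_0$ and $w\mu\le\mu_0$.*

This identifies the budget at which sparsity stops affecting the leading term. Take $\varepsilon>1/2$ and $G(n,p)$ with $p\to0$ and $np^2\gg\log n$, so that $\mu\sim p$ w.h.p. If $1\ll w\ll1/p$, then $2w\mathcal Q(w)\ge\kappa-o(1)$. If $1/p\ll w\ll\min\{n,\sqrt K\}$, then Theorems 1(a) and 2(a) give $2w\mathcal Q(w)\to1$.

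## 4 Related Work

The closest work is Erturk and Xu (2021), and we know of no published improvement of (1) or (2). The model is theirs. So is the water-filling distribution of the hitting time, together with the observation that it minimizes delay under a cap on its probabilities. On the complete graph, our strategy is essentially theirs with the rounding carried out exactly. They also suggested multi-step attempts for sparse graphs. Tsitsiklis and Xu (2018) proved the noiseless lower bound $1/(2w+1)$ by guessing the vertex visited at a fixed time. Theorem 1(a) uses the same adversary, while Proposition 1 needs one that reads the chords.

The agent's dynamics are those of the biased random walk of Azar et al. (1996), in the time-dependent form studied by Haslegrave et al. (2020). Olesker-Taylor et al. (2024) and Bukh and Dubroff (2026) bound cover times by having the controller emulate a walk with slowly varying weights. Our admissibility argument rests on the same principle. Those papers impose no secrecy requirement.

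We use two standard tools. One is Doob's $h$-transform (see Levin and Peres, 2017). The other is the bound on a guessing probability by a likelihood ratio, familiar from the theory of maximal leakage (Issa et al., 2020).

## 5 Hedged and Decoy Strategies

Both of our strategies are built from the following sequences.

**Definition 1** (Water-filling profile). The profile with *mass* $z\ge0$, *height* $q>0$ and *parameter* $B\ge1$ is given by

$$r_0=z,\qquad g_{t+1}=\min\{q,r_t/B\},\qquad r_{t+1}=r_t-g_{t+1}.$$

The sequence $g_t$ is nonincreasing, and $r_t=\sum_{s>t}g_s$. If $B>1$ and $z>0$, all terms are positive. The next lemma is proved in Appendix A.1.

**Lemma 1.** *Let $F_B(q)=\max_{m\ge1}\{m+B-qS_m(B)\}$, a strictly decreasing function of $q>0$.*

*(i) If $z=1$ and $q\le1/B$, and $\varphi$ is the fractional part of $1/q-B$, then*

$$\sum_{t\ge0}r_t=F_B(q)=\frac1{2q}+\frac12+\frac q2\big(B(B-1)+\varphi(1-\varphi)\big).$$

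*(ii) If $w\ge B$, then $\Phi_B(w)\le1/B$ and $F_B(\Phi_B(w))=w$.*

*(iii) Every profile satisfies $\sum_{t\ge0}r_t\le z^2/(2q)+Bz$.*

### 5.1 The Hedged Strategy

Fix $q>0$ and $B>1$. For each goal $v$, take a profile with height $q$, parameter $B$ and mass $z_v$, and set

$$H_t(x)=n\sum_{s>t}g_sP^{s-t}(x,v).$$

We suppress the dependence of $g$, $r$ and $H$ on $v$. The mass $z_v$ is chosen so that $H_0(x_0)=1$. We verify that this is possible wherever the strategy is used.

**Definition 2** (Hedged Strategy). If $D=v$, $X_t=x$ and $T>t$, the agent moves to $y$ with probability

$$P(x,y)\,\frac{H_{t+1}(y)+ng_{t+1}\mathbb I(y=v)}{H_t(x)}.\tag{4}$$

After reaching the goal, she performs a simple random walk.

The probabilities (4) sum to one by the definition of $H_t$.

### 5.2 The Decoy Strategy

We describe this strategy in an auxiliary *chord game*, which records only adjacencies and has no horizon. Section 8.2 implements it on the graph.

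The public history at time $t$ is $\mathbf C_t=(C_1,\dots,C_t)$. Here $C_t\subseteq\{0,\dots,t-2\}$ represents the times $i\le t-2$ with $X_i$ adjacent to $X_t$. The agent also keeps a private set $Z$, initially empty, of the times at which she was adjacent to the goal. At time $t$ she makes one of two kinds of move.

- A *step* $(C,e)$, with $C\subseteq\{0,\dots,t-1\}$ and $e\in\{0,1\}$, sets $C_{t+1}=C$. It adds $t+1$ to $Z$ if $e=1$.
- A *shot* is allowed if $t\in Z$. It sets $T=t+1$ and $C_{t+1}=Z\setminus\{t\}$. All later moves are steps with $e=0$.

The step $(\emptyset,0)$ represents noise. A strategy in this game is *admissible* if it always gives that step probability at least $\varepsilon$.

Fix parameters

$$\sigma\varepsilon<a<\sigma,\qquad a\le\tfrac12,\qquad B>1,\qquad0<q\le1/B .$$

Let $(A_t)_{t\ge2}$ and $(Y_t)_{t\ge2}$ be the remaining masses of two profiles with parameter $B$, both started at time 2. The first has $A_2=(1-q)a/\sigma$ and height $(1-a)q/\sigma$. The second has $Y_2=(1-q)(1-a)$ and height $aq$. For $t\ge2$, put

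$$U_t=A_{t+1},\quad u_t=A_t-A_{t+1},\quad v_t=\frac{Y_t-Y_{t+1}}a,\quad V_t=Y_t-\varepsilon A_t-v_t .$$

Put also $U_1=A_2$, $u_1=q/\sigma$, $v_1=0$ and $V_1=1-U_1-u_1$. Substitution gives, for every $t\ge1$,

$$U_{t+1}+u_{t+1}=U_t,\qquad V_{t+1}+v_{t+1}=V_t+(1-a)v_t+\varepsilon u_t.\tag{5}$$

Before her shot, the agent carries one of four private labels: *clean waiting*, *clean ready*, *touched waiting* or *touched ready*. Afterwards she is *done*. Under the rules below, a ready agent has $t\in Z$. The set $Z\setminus\{t\}$ is empty if she is clean ready, and nonempty if she is touched ready.

For $t\ge2$, let $L_t$ be the conditional law of $Z\setminus\{t\}$ given $\mathbf C_t$ and the label touched ready. It is determined by the public history and the rules used before time $t$. Let $a_1=0$, let $a_t=a$ for $t\ge2$, and define

$$\nu_t=(1-a_t)\delta_\emptyset+a_tL_t ,$$

where $\delta_\emptyset$ is the point mass at the empty set.

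**Definition 3** (Decoy Strategy). At time 0, the agent plays $(\emptyset,0)$ and becomes clean waiting with probability $U_1$. She plays $(\emptyset,1)$ and becomes clean ready with probability $u_1$. She plays $(\emptyset,1)$ and becomes touched waiting with probability $V_1$. At each time $t\ge1$ she moves as follows.

| Label | Move |
|---|---|
| clean waiting | $(C,e)$ with $C\sim\nu_t$ and, independently, $e=1$ with probability $u_{t+1}/U_t$ |
| clean ready | a shot with probability $\sigma$; otherwise $(\emptyset,0)$ |
| touched waiting | $(C,1)$ with $C\sim\nu_t$, with probability $v_{t+1}/V_t$; $(C,0)$ with $C\sim L_t$, with probability $a_tV_{t+1}/V_t$; otherwise $(\emptyset,0)$ |
| touched ready | a shot with probability $a$; otherwise $(\emptyset,0)$ |
| done | $(C,0)$ with $C\sim\nu_t$ |

A waiting agent becomes ready, of the same kind, if $e=1$, and otherwise keeps her label. A ready agent who does not shoot becomes touched waiting. All draws use fresh randomness.

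### 5.3 Interpretation of the Strategies

Before the hit, $H_t(X_t)$ is the likelihood ratio of the agent's trajectory against a simple random walk. It acts as a budget from which attempts on the goal are paid. The strategy of Erturk and Xu spends this budget at visits to $\mathcal N(D)$, so the time at which it runs out fluctuates with the number of visits. The Hedged Strategy biases the other steps as well, and this keeps the budget close to a deterministic sequence.

The Decoy Strategy draws its false chords from $L_t$, the conditional law of the chords that a touched goal would display at that moment. An observed set of chords is therefore no more suspicious than any other. The two profiles schedule the arrivals without and with chords.

## 6 Discussion

Theorem 1 shows that removing edges cannot help the agent asymptotically, provided the minimum degree diverges. For bounded minimum degree $\delta\ge2$ it still gives a positive cost of uncertainty, with $b_\delta$ in place of $b$. We do not know whether the complete graph remains asymptotically optimal among graphs with vertices of bounded degree.

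Theorems 2 and 3(a) determine the order of the $1/w$ correction, but not its coefficient. For $\varepsilon\ge1/2$, Theorem 3 determines only the leading term. Its upper bounds use $p=n^{-o(1)}$, so that any bounded set of vertices has many common neighbors. At density $n^{-\beta}$, a decoy step can in general create only boundedly many chords. Proposition 1 still applies there, but we have no matching strategy.

## 7 Proof Overview

The upper bounds are proved in Section 8. In each case we find one reference law for the trajectory that dominates its joint law with every possible goal. For Theorems 1 and 2, the reference is the simple random walk. For Theorem 3, it is a walk whose chords follow the laws $\nu_t$.

The lower bounds are proved in Section 9. Theorem 1(a) combines a cap on the probabilities of $T$ with a cap on its hazard rate. Proposition 1 counts the vertices that can carry a chord.

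## 8 Proofs of Upper Bounds

By Markov's inequality, a strategy with delay at most $w$ has $\mathbb P(T>K)\le w/K$. We bound the other part of the risk as follows.

**Lemma 2.** *Let $E$ be an event and $\nu$ a probability law on trajectories. If $\mathbb P(\mathbf X=\mathbf x,D=v,E)\le q\,\nu(\mathbf x)$ for all $\mathbf x$ and $v$, then every guess satisfies $\mathbb P(\hat D=D)\le q+\mathbb P(E^c)$.*

*Proof.* It suffices to consider deterministic guesses. Set $v=\hat D(\mathbf x)$ and sum over $\mathbf x$. ∎

### 8.1 Upper Bounds in Theorems 1 and 2

**Proposition 2.** *Suppose that, for every goal, $H_0(x_0)=1$ and*

$$0<H_t(x)\le\bar H,\qquad H_{t+1}(y)\ge\varepsilon H_t(x)\qquad\text{for all }t,x,y.$$

*Then the Hedged Strategy is admissible, every guess is correct with probability at most $q+\bar H/n$, and*

$$\mathbb P(T>t\mid D=v)\le\sum_xP^t(x_0,x)H_t(x)=n\sum_{s>t}g_sP^s(x_0,v).\tag{6}$$

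*Proof.* The probability (4) is at least $\varepsilon P(x,y)$, so the strategy is admissible.

Given $D=v$, the likelihood ratio of $(X_1,\dots,X_t)$ against the simple random walk telescopes. For $t\le K$, it equals $H_t(X_t)$ on $\{T>t\}$ and $H_T(v)+ng_T$ on $\{T\le t\}$. It is therefore at most $\bar H+nq$. Since $\mathbb P(D=v)=1/n$, Lemma 2 bounds the guessing probability.

For $t\le K$, the left side of (6) is the expectation of $H_t(X_t)\mathbb I(T>t)$ under the simple random walk. Dropping the indicator gives (6). For $t>K$, the left side is zero. ∎

#### 8.1.1 Complete Graphs: Theorem 1

Take $B=b$ and $q=\Phi_b(w)$. Since $P^s(x,v)=1/n$ for $s\ge1$, we have $H_t(x)=r_t$, and $z_v=1$. Moreover $r_{t+1}\ge(1-1/b)r_t=\varepsilon r_t$. Proposition 2 applies with $\bar H=1$. By (6) and Lemma 1, the delay is at most $\sum_tr_t=w$. The risk is at most $q+1/n+w/K$. ∎

#### 8.1.2 Dense Expanders: Theorem 2

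Let $\pi(v)=|\mathcal N(v)|/(n\bar d)$ and $\Gamma=2/(\rho\gamma)$. Since $\rho,\gamma\le1$, we have $\sigma B\ge1+2\Gamma$. The following estimate is proved in Appendix A.2.

**Lemma 3.** *For all $x,v$ and $j\ge1$, we have $\big|\sum_{s=1}^j(P^s(x,v)/\pi(v)-1)\big|\le\Gamma$.*

*Normalization.* The sequence $g$ decreases to zero. Summation by parts and Lemma 3 therefore give, for a profile of any mass,

$$\left|\frac{H_t(x)}{n\pi(v)}-r_t\right|\le\Gamma g_{t+1}\le\min\{\Gamma q,\;r_t/2\}.\tag{7}$$

Each $g_s$ is continuous in the mass $z$, and the series for $H_0(x_0)$ converges uniformly for bounded $z$. Thus $H_0(x_0)$ is continuous in $z$. By (7), it ranges from $0$ to $\infty$, so $z_v$ exists. Applying (7) at $t=0$ gives

$$|z_v-1|\le\eta+\Gamma q,\qquad n\pi(v)z_v\le2 .$$

*Admissibility and risk.* By (7), we have $0<H_t(x)\le\frac32n\pi(v)r_t\le3$. Also,

$$\frac{H_{t+1}(y)-\varepsilon H_t(x)}{n\pi(v)}\ge r_{t+1}-\Gamma g_{t+2}-\varepsilon r_t-\varepsilon\Gamma g_{t+1}\ge\sigma r_t-(1+2\Gamma)g_{t+1}\ge0,$$

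because $g_{t+1}\le r_t/B$. Hence Proposition 2 applies with $\bar H=3$.

*Delay.* Let

$$m=\max\{0,\lfloor(1-\eta)/q-\Gamma-B\rfloor+1\}.$$

For $1\le s\le m$ and every $v$, we have $z_v-(s-1)q\ge Bq$, and so $g_s=q$. For $t\le m$, the right side of (6) is therefore $1-nq\sum_{s=1}^tP^s(x_0,v)$. Its average over $v$ is exactly $1-tq$. Consequently,

$$\sum_{t<m}\mathbb P(T>t)\le m-\frac{qm(m-1)}2\le\frac1{2q}+\frac12+\frac q8,$$

where the last step maximizes over real $m$.

For every goal, the remaining mass satisfies

$$r_m=z_v-mq\le2\eta+(2\Gamma+B)q\le R:=2(\eta+Bq).$$

Lemma 1(iii) gives $\sum_{t\ge m}r_t\le R^2/(2q)+BR\le R^2/q$. By (6) and (7), $\mathbb P(T>t\mid D=v)\le\frac32n\pi(v)r_t$. Averaging over $v$, we obtain

$$\sum_{t\ge m}\mathbb P(T>t)\le\frac{6(\eta+Bq)^2}q .$$

Since $q/8\le(\eta+Bq)^2/q$, adding the two sums proves part (a).

For part (b), let $y=2w-1\ge8B_0$, and define $q$ by $1/q=y-28B_0^2/y$. Then $q<2/y$, so $1/q+14B_0^2q<y$. As $\eta\to0$, the hypothesis of (a) holds for all large $n$. This proves the upper bound in (b). ∎

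### 8.2 Upper Bounds in Theorem 3

We first analyze the chord game, and then transfer the result to the graph.

**Proposition 3.** *Fix $a\le1/2$ with $\sigma\varepsilon<a<\sigma$. There is $B>1$, depending only on $a$ and $\varepsilon$, such that the following hold for every $0<q\le1/B$.*

*(i) The Decoy Strategy is well defined and admissible.*

*(ii) For every $M$ there is a probability law $\nu$ on histories of length $M$ such that $\mathbb P(\mathbf C_M=\mathbf c,\,T=t)\le q\,\nu(\mathbf c)$ for all $\mathbf c$ and all $t\le M$.*

*(iii) We have $\mathbb E(T)\le\kappa_a/(2q)+B+2$, where $\kappa_a=\frac{(1-a)^2}a+\frac{a^2}{1-a}$. If $a=1/2$, then $\mathbb E(T)=1+F_B(q)$.*

*Proof.* Write $\theta=1/B$. Constants in $O(\cdot)$ depend only on $a$ and $\varepsilon$.

*Admissibility.* The relative decrements of $Y_t$ and $A_t$ are, respectively,

$$\min\Big\{\frac{aq}{Y_t},\theta\Big\}\qquad\text{and}\qquad\min\Big\{\frac{(1-a)q}{\sigma A_t},\theta\Big\}.$$

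The first is at most the second whenever $Y_t/A_t\ge a\sigma/(1-a)$. Since $a\le1/2$, the initial ratio $Y_2/A_2=(1-a)\sigma/a$ meets this condition. By induction, $Y_t/A_t$ is nondecreasing. Hence

$$Y_t-\varepsilon A_t\ge\zeta Y_t,\qquad\zeta=1-\frac{\varepsilon a}{(1-a)\sigma}=\frac{\sigma-a}{(1-a)\sigma}>0 .$$

For $t\ge2$, it follows that

$$u_t\le\theta Y_t/\varepsilon,\qquad \max\{v_t,v_{t+1}\}\le\theta Y_t/a,\qquad V_t\ge(\zeta-\theta/a)Y_t.$$

For $t=1$, we have $U_1=a/\sigma+O(\theta)$, $V_1=1-a/\sigma+O(\theta)$ and $u_1,v_2=O(\theta)$.

Take $\theta$ small. Then, for all $t\ge1$, $V_t$ is positive and $u_t,v_t,v_{t+1}$ are $O(\theta V_t)$. By (5), $V_{t+1}/V_t=1+O(\theta)$. Also $u_{t+1}/U_t\le\theta$.

A clean ready agent plays $(\emptyset,0)$ with probability $\varepsilon$. Every other row of the table gives this step probability at least $1-a-O(\theta)$, and the first move gives it probability $a/\sigma+O(\theta)$. Both $1-a$ and $a/\sigma$ exceed $\varepsilon$. So for small $\theta$, all the rules are admissible probability laws.

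*Joint law of history and label.* Let $\nu$ be the law on histories under which $C_1=\emptyset$ and $C_{t+1}$ has conditional law $\nu_t$. We claim that, for $t\ge1$ and every history $\mathbf c$ of length $t$, the probability of $\{\mathbf C_t=\mathbf c\}$ jointly with the label clean waiting, clean ready, touched waiting or touched ready is, respectively,

$$\nu(\mathbf c)U_t,\qquad\nu(\mathbf c)u_t,\qquad\nu(\mathbf c)V_t,\qquad\nu(\mathbf c)v_t.\tag{8}$$

We also claim that only histories with $\nu(\mathbf c)>0$ occur. As $v_t>0$ for $t\ge2$, these claims show inductively that $L_t$ is defined wherever it is needed.

Both claims hold at $t=1$. Assume them at time $t$, and fix $\mathbf c$ with $\nu(\mathbf c)>0$. Every move produces a set in the support of $\nu_t$, which gives the second claim at time $t+1$. We now compute joint probabilities with $C_{t+1}=C$, omitting the common factor $\nu(\mathbf c)$.

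By the table and (5), the labels clean waiting, clean ready and touched ready receive $\nu_t(C)U_{t+1}$, $\nu_t(C)u_{t+1}$ and $\nu_t(C)v_{t+1}$. If $C\ne\emptyset$, the label touched waiting receives $a_tL_t(C)V_{t+1}=\nu_t(C)V_{t+1}$. If $C=\emptyset$, it also collects the ready agents who do not shoot, and receives

$$(V_t-v_{t+1}-a_tV_{t+1})+(1-a)v_t+\varepsilon u_t=(1-a_t)V_{t+1}=\nu_t(\emptyset)V_{t+1},$$

by (5). This proves (8), and completes (i).

*Risk.* We keep the same normalization. A shot with $C_{t+1}=\emptyset$ comes from a clean ready agent, and has probability

$$\sigma u_t\le(1-a_t)q=q\,\nu_t(\emptyset).$$

A shot with $C_{t+1}=C\ne\emptyset$ comes from a touched ready agent. By the definition of $L_t$, it has probability

$$av_tL_t(C)=v_t\nu_t(C)\le q\,\nu_t(C).$$

There is no shot at time 0, and after a shot the history follows the conditional laws of $\nu$. This proves (ii).

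*Delay.* Summing (8) gives $\mathbb P(T>t)=Y_t+\sigma A_t$ for $t\ge2$. Therefore

$$\mathbb E(T)=2+\sum_{t\ge2}(Y_t+\sigma A_t).$$

The sequence $\sigma A_t$ is a profile with mass $(1-q)a$ and height $(1-a)q$. Applying Lemma 1(iii) to it and to $Y_t$ gives the first assertion of (iii).

If $a=1/2$, these two profiles coincide. Their sum has mass $1-q$ and height $q$. It thus equals $r_{t-1}$, where $r$ is the profile with mass 1 and height $q$. Lemma 1(i) gives $\mathbb E(T)=1+F_B(q)$. ∎

**Proposition 4.** *Let $G$ be as in Theorem 3, and fix $a,B,q$ as in Proposition 3. If a fixed budget $w$ exceeds the mean of $T$ in the chord game, then for every $\xi>0$, w.h.p. $\mathcal Q(w)\le q+\xi$.*

*Proof.* Write $\mathbb P^*$ and $\mathbb E^*$ for probability and expectation in the chord game. Fix an integer $M\ge2$. W.h.p., $G$ has the following property, uniformly over sets $\mathcal I\subseteq\mathcal A\subseteq\mathcal V$ with $|\mathcal A|\le M+1$:

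$$\#\{x\notin\mathcal A:\mathcal N(x)\cap\mathcal A=\mathcal I\}=(1+o(1))\,np^{|\mathcal I|}.\tag{9}$$

Indeed, the count is binomial with mean $(1+o(1))np^{|\mathcal I|}=n^{1-o(1)}$. There are polynomially many pairs of sets, so Chernoff bounds and a union bound apply. Fix such a graph. Its degrees are $(1+o(1))np$, and any two vertices have a common neighbor.

*Implementation.* At time $t$, say that a vertex has *type* $(C,e)$ if:

- it lies outside $\{X_0,\dots,X_t,D\}$;
- its neighbors among $X_0,\dots,X_t$ are exactly those with indices in $C\cup\{t\}$;
- in case the goal has not yet been reached, it is adjacent to $D$ exactly when $e=1$.

After the hit we take $e=0$. For $t<M$, (9) shows that there are $(1+o(1))np^{1+|C|+e}$ vertices of this type.

If $D\in\{x_0\}\cup\mathcal N(x_0)$, the agent *aborts* at once. Otherwise she simulates the Decoy Strategy for $M$ moves. At each move, she removes mass $\varepsilon$ from $(\emptyset,0)$, renormalizes, and samples an intended move. For a shot she selects $D$. For a step she selects a uniform vertex of the corresponding type. If noise occurs, she records the move as $(\emptyset,0)$, and she aborts if the vertex reached does not have that type. Labels are updated as in the game.

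The recorded moves can be coupled with the chord game until an abort. By (9), a fraction $1-o(1)$ of the current neighbors have type $(\emptyset,0)$. An abort therefore has probability $o(1)$.

After an abort or at time $M$, an agent who has not reached the goal repeatedly tries a two-step route to it. This takes expected time at most $2/\sigma^2$. Once the simulation has ended and the goal has been reached, she performs a simple random walk.

Let $E$ be the event that there is no abort and $T\le M$. The coupling gives

$$\mathbb P(E^c)\le\mathbb P^*(T>M)+o(1),\qquad\mathbb E(T)\le\mathbb E^*(T)+\frac2{\sigma^2}\mathbb P(E^c).\tag{10}$$

*Likelihood of a path.* For a history $\mathbf c=(C_1,\dots,C_M)$, let $N(\mathbf c)$ be the number of paths $x_0,\dots,x_M$ with distinct vertices and these chords. By (9),

$$N(\mathbf c)=(1+o(1))\prod_{i=1}^Mnp^{1+|C_i|}.$$

Fix such a path and a time $t\le M$. On $E$, the path and the condition $D=x_t$ determine all recorded moves. The move into time $t$ is a shot. The move into any other time $i$ is $(C_i,e_i)$, where $e_i=1$ exactly for $i\in C_t\cup\{t-1\}$. If this sequence is possible, then $\sum_{i\ne t}e_i=1+|C_t|$.

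The probability of reaching a given vertex of a given type without aborting is at most the probability of that step in the game, divided by the number of vertices of the type. Hence

$$\begin{aligned}\mathbb P(X_1=x_1,\dots,X_M=x_M,D=x_t,E)&\le(1+o(1))\,\frac{\mathbb P^*(\mathbf C_M=\mathbf c,T=t)}{n\prod_{i\ne t}np^{1+|C_i|+e_i}}\\&\le(1+o(1))\,q\,\frac{\nu(\mathbf c)}{N(\mathbf c)} .\end{aligned}$$

The second line uses Proposition 3(ii) and $np^{\sum_{i\ne t}e_i}=np^{1+|C_t|}$.

The weights $\nu(\mathbf c)/N(\mathbf c)$ form a probability law on paths. Extend it to time $K$ by a simple random walk, which is also how the agent moves on $E$. On $E$ the goal is one of $x_1,\dots,x_M$, so Lemma 2 bounds the risk by $q+\mathbb P(E^c)+w/K+o(1)$.

Finally, choose $M$ large. By (10), for all large $n$ the delay is below $w$ and the risk is below $q+\xi$. ∎

*Proof of the upper bounds in Theorem 3.* Suppose $\varepsilon<1/2$. Then $a=1/2$ is allowed, and we take $B$ from Proposition 3. For $w>B+1$, Lemma 1 gives $\Phi_B(w-1)<1/B$. Every $q$ with $\Phi_B(w-1)<q\le1/B$ satisfies $1+F_B(q)<w$. Apply Proposition 4 and let $q$ decrease to $\Phi_B(w-1)$. This proves the upper bound in (a).

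Suppose $\varepsilon\ge1/2$. Then every $a\in(\sigma\varepsilon,\sigma)$ is allowed, and $\kappa_a\to\kappa$ as $a\uparrow\sigma$. Choose $a$ with $\kappa_a<\kappa+\xi/2$, and put $q=(\kappa+\xi/2)/(2w)$. For large $w$, we have $q\le1/B$ and $\kappa_a/(2q)+B+2<w$. Proposition 4, with tolerance $\xi/(4w)$, proves the upper bound in (b). ∎

## 9 Proofs of Lower Bounds

Fix a strategy with delay at most $w$ and risk $q$. In this section, let $r_t=\mathbb P(T>t)$, and let $q_0=q-r_K$ be the best guessing probability. The adversary may guess $X_t$, so

$$\mathbb P(T=t)\le q_0\quad(1\le t\le K),\qquad\mathbb P(T=K+1)\le q.\tag{11}$$

### 9.1 Lower Bounds in Theorems 1 and 2

Let $B=b_\delta$. Given the goal and the past, the next vertex is $D$ with probability at most $\sigma+\varepsilon/\delta=1/B$. Thus $r_{t+1}\ge(1-1/B)r_t$ for $t<K$. For $m\le K$, summing over $m\le t<K$ and rearranging gives

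$$\sum_{t=m}^Kr_t\ge Br_m-(B-1)r_K.\tag{12}$$

By (11), $r_t\ge1-tq_0$ for $t\le K$. For $1\le m\le K$, it follows that

$$w\ge\sum_{t=0}^Kr_t\ge m+B-q_0S_m(B)-(B-1)r_K\ge m+B-qS_m(B),$$

where the last step uses $S_m(B)\ge B$. For $m>K$, we have $T\le m$, and (11) gives

$$m+B-w\le\mathbb E(m+B-T)\le q\sum_{t=1}^m(m+B-t)=qS_m(B).$$

Hence $q\ge\Phi_{b_\delta}(w)$.

Next, let $m$ attain the maximum defining $\Phi_b(w)$. Since $b_\delta\le b$,

$$\Phi_{b_\delta}(w)S_m(b)\ge\Phi_{b_\delta}(w)S_m(b_\delta)\ge m+b_\delta-w=\Phi_b(w)S_m(b)-(b-b_\delta).$$

Divide by $S_m(b)\ge b$ and use $1-b_\delta/b\le(b-1)/\delta$. This proves Theorem 1(a). The case $\delta=n$ completes Theorem 1(b).

In Theorem 2(b), we have $\delta\ge\rho n\ge5bn/B_0\to\infty$. By (3), $1/\Phi_b(w)\le2w-1-c/(2w-1)$. The lower bound there thus follows from Theorem 1(a). ∎

### 9.2 Lower Bound in Theorem 3(a)

W.h.p., $\delta\to\infty$ and $|\mathcal N(x_0)|=o(n)$. Every strategy then has $r_1\ge1-|\mathcal N(x_0)|/n=1-o(1)$. Let $m$ attain the maximum defining $\Phi_b(w-1)$, and take $n$ so large that $K\ge m+1$. Apply (12) at $m+1$, and use $r_{1+t}\ge r_1-tq_0$ for $0\le t\le m$. As before, we obtain

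$$w-1\ge(m+b_\delta)r_1-qS_m(b_\delta).$$

Since $b_\delta\to b$, this gives $q\ge\Phi_b(w-1)-o(1)$. The last assertion of Theorem 3(a) follows from (3). ∎

### 9.3 Proof of Proposition 1 and the Lower Bound in Theorem 3(b)

Call a time $s\le K$ *exposed* if $X_s\notin\{X_0,\dots,X_{s-1}\}$ and $X_s$ is adjacent to some $X_i$ with $i\le s-2$. The adversary can identify the exposed times.

*The hitting time is often exposed.* Suppose that $D\ne x_0$ and $T\le K$. Let $\tau\ge0$ be the first time with $X_\tau\in\mathcal N(D)$. If $T\ge\tau+2$, then $T$ is exposed. Given the goal and the past at time $\tau$, the probability that $X_{\tau+1}=D$ is at most $\sigma+\varepsilon/\delta$. As $\mu\ge1/\delta$, we conclude that

$$\mathbb P(D\ne x_0,\ T\le K,\ T\text{ is not exposed})\le\sigma+\mu.\tag{13}$$

*Exposed times are scarce.* Call $s$ *special* if $X_s\in\mathcal N(X_i)\cup\{X_i\}$ for some $i\le s-2$ with $X_i\ne X_{s-1}$. By the definition of $\mu$, a noise step at time $s$ is special with conditional probability at most $s\mu$. The number of special times up to $t$ is therefore stochastically dominated by a binomial variable $J_t$ with parameters $t$ and $\min\{1,\sigma+t\mu\}$.

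Suppose that $s$ is exposed but not special. Then $X_{s-1}=X_i$ for some $i\le s-2$. There are no loops, so $X_i\ne X_{s-2}$, and thus $i\le s-3$. Hence $s-1$ is special. It is not exposed, because it is a repeat visit.

Map each exposed time $s$ to itself if it is special, and to $s-1$ otherwise. By the previous paragraph, this is an injection into the special times. So the number of exposed times up to $t$ is also stochastically dominated by $J_t$.

*Consequences for the delay.* For each $i$, the adversary may guess the vertex visited at the $i$th exposed time. So $T$ is among the first $j$ exposed times with probability at most $jq$. Each of the events $\{D=x_0\}$ and $\{T>K\}$ has probability at most $q$. Combining these facts with (11) and (13), we get, for all integers $t,j\ge1$,

$$\mathbb P(T\le t)\le\min\big\{tq,\ \sigma+\mu+(j+2)q+\mathbb P(J_t>j)\big\}.\tag{14}$$

If Proposition 1 were false, there would be a sequence of graphs, horizons and strategies with $w\to\infty$, $w\mu\to0$ and $2wq<\kappa-\xi$. Then $q\to0$. By Theorem 1(a) and (3), $1/q\le2w$, so $\mu/q\to0$.

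Fix $x>0$ and $\zeta>0$. Apply (14) with $t=\lfloor x/q\rfloor$ and $j=\lceil(\sigma+\zeta)t\rceil$. Since $t\to\infty$ and $t\mu\to0$, Chebyshev's inequality gives $\mathbb P(J_t>j)\to0$. Letting $\zeta\downarrow0$ afterwards, we find

$$\limsup\mathbb P(qT\le x)\le\min\{x,\ \sigma(1+x)\}.$$

Because $\varepsilon\ge\sigma$, Fatou's lemma yields

$$\liminf q\,\mathbb E(T)\ge\int_0^{\sigma/\varepsilon}(1-x)\,dx+\int_{\sigma/\varepsilon}^{\varepsilon/\sigma}(\varepsilon-\sigma x)\,dx=\frac{\sigma^2}{2\varepsilon}+\frac{\varepsilon^2}{2\sigma}=\frac\kappa2 .$$

This contradicts $2q\,\mathbb E(T)\le2qw<\kappa-\xi$, and proves Proposition 1.

For the graphs of Theorem 3, (9) gives $\mu\sim p\to0$ w.h.p. So $w\mu\to0$ for each fixed $w$, and Proposition 1 gives the lower bound in Theorem 3(b). ∎

## Appendix A: Proofs

### A.1 Proof of Lemma 1

(i) Let $f(m)=m+B-qS_m(B)$. Since $f(m+1)-f(m)=1-q(m+B)$, the maximum of $f$ is attained at $m=\lfloor1/q-B\rfloor+1\ge1$. This is also the first integer with $1-mq<Bq$. So $r_t=1-tq$ for $t\le m$, after which $r_t$ decays geometrically with ratio $1-1/B$. Therefore

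$$\sum_{t\ge0}r_t=\sum_{t<m}(1-tq)+B(1-mq)=f(m)=F_B(q).$$

Completing the square,

$$f(m)=\frac1{2q}+\frac12+\frac q2\Big[\big(B-\tfrac12\big)^2-\big(m-\tfrac1q+B-\tfrac12\big)^2\Big].$$

The last square equals $(\frac12-\varphi)^2$, which gives the formula.

(ii) By definition, $F_B(q)\le w$ if and only if $q\ge\Phi_B(w)$. Equality holds at $q=\Phi_B(w)$, because the maximum defining $\Phi_B(w)$ is attained. By (i), $F_B(1/B)=B\le w$, so $\Phi_B(w)\le1/B$.

(iii) Let $\Psi(r)=r^2/(2q)+Br$. If $g_{t+1}=r_t/B$, then $\Psi(r_t)-\Psi(r_{t+1})\ge Bg_{t+1}=r_t$. If $g_{t+1}=q$, the difference is $r_t-q/2+Bq\ge r_t$. Summing over $t$ proves the claim. ∎

### A.2 Proof of Lemma 3

We have $P(x,v)\le1/\delta$ and $\delta\min_v\pi(v)=\rho\le1$. The term $s=1$ therefore has absolute value at most $1/\rho$.

Let $f_1\equiv1,f_2,\dots,f_n$ be an orthonormal eigenbasis of $P$ in $L^2(\pi)$, with eigenvalues $\lambda_1=1,\lambda_2,\dots,\lambda_n$. For $j\ge2$,

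$$\sum_{s=2}^j\Big(\frac{P^s(x,v)}{\pi(v)}-1\Big)=\sum_{i\ge2}\lambda_i^2f_i(x)f_i(v)\sum_{s=0}^{j-2}\lambda_i^s .$$

The inner sum lies in $[0,1]$ if $\lambda_i\le0$, and in $[0,1/\gamma]$ otherwise. For every $x$,

$$\sum_i\lambda_i^2f_i(x)^2=\frac{P^2(x,x)}{\pi(x)}\le\frac1{\delta\pi(x)}\le\frac1\rho .$$

By the Cauchy–Schwarz inequality, the terms with $s\ge2$ contribute at most $1/(\rho\gamma)$ in absolute value. The total is at most $1/\rho+1/(\rho\gamma)\le\Gamma$. ∎
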